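\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}[pro]{Lemma}
\newtheorem{thm}[pro]{Theorem}
\newtheorem{gev}[pro]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Eta}{\mathrm{H}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\dC}{d_{\mathcal C}}
\newcommand{\dH}{d_{\mathcal H}}
\newcommand{\dF}{d_{\mathcal F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bk}{\bar\kappa}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A sharp quantitative L\'evy continuity theorem]{A sharp quantitative L\'evy continuity theorem for the normal approximation of i.i.d.\ sums and infinitesimal arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
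Consider a sum of $n$ i.i.d.\ random $N$-vectors, with no moments assumed, whose Fourier transform is uniformly within $\epsilon$ of the standard normal one. We prove that it gives every convex set its normal probability up to an error $C(\epsilon+1/n)N^2/\log^2(N+1)$, where $C$ is universal. The linear dependence on $\epsilon$ and the order of its coefficient are optimal. Without the term $1/n$, the bound holds for all infinitely divisible laws and, asymptotically, for all infinitesimal standard triangular arrays. We also find the sharp dimensional threshold in the corresponding Cram\'er--Wold theorem. The main tool is a smoothing inequality for convex sets whose error is quadratic in the smoothing scale.
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

The words ``quantitative L\'evy continuity theorem'' call for an explanation. L\'evy's theorem turns convergence of Fourier transforms into convergence of probabilities. When the transforms only come within $\epsilon$ of their target, it is silent. We ask how large the error in the probabilities can then be, for a normal target and for convex sets, and how this error depends on the dimension.

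Let $\Xi$ be a standard normal random $N$-vector, with law $\gamma$. For a random $N$-vector $\Eta$ write $\phi_\Eta(t)=\E[e^{i\ip t\Eta}]$ and
\[
\dF(\Eta)=\sup_{t\in\R^N}|\phi_\Eta(t)-\phi_\Xi(t)|,\qquad
\dC(\Eta)=\sup_{A}|\PP[\Eta\in A]-\gamma(A)|,
\]
where $A$ runs through the convex Borel sets. Restricting the first supremum to $|t|\le1$ defines $\dF^1(\Eta)$, and restricting the second to half-spaces defines $\dH(\Eta)$. The letters $C,c$ denote positive universal constants, as do the constants implied by $O(\cdot)$ and $\asymp$. The letter $\theta$ always denotes a unit vector.

An example shows that for arbitrary random vectors the answer is discouraging. Sample $m=\lceil e^{N/100}\rceil$ points $x_j$ from $\gamma$, and let $\Eta$ be a uniformly chosen one of them plus an independent copy of $\Xi/m$. Hoeffding's inequality on a $1/m$-net of the ball $|t|\le m^2$ shows that $\dF(\Eta)\le e^{-cN}$ for most samples when $N$ is large. The $1$-neighbourhood $A$ of the convex hull of the $x_j$ carries nearly all the mass of $\Eta$. But $\Xi\in A$ forces $|\Xi|\le1+\max_j\ip{x_j}{\Xi/|\Xi|}$, where the left side is about $\sqrt N$ and the right side about $\sqrt{N/50}$. Hence $\dC(\Eta)$ is close to $1$. One-dimensional projections are similarly weak in general. Zaitsev \cite{Za} showed that they determine a law unstably, and the quantitative Cram\'er--Wold theorem of Bobkov and G\"otze \cite{BG} for the Kantorovich distance necessarily has a H\"older exponent of order $1/N$.

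The question matters most for sums of independent vectors. Following Berckmoes, Lowen and Van Casteren \cite{BLV}, call $\{\Xi_{n,k}\}_{1\le k\le n}$ an \emph{$N$-dimensional standard triangular array} ($N$-STA) if each row consists of independent centred random $N$-vectors whose sum $\Sigma_n$ has covariance $I$. The array is \emph{infinitesimal} if $\max_k\PP[|\Xi_{n,k}|>\epsilon]\to0$ for all $\epsilon>0$. Its \emph{Lindeberg index} is
\[
\Lin(\{\Xi_{n,k}\})=\sup_{\epsilon>0}\limsup_{n\to\infty}\sum_{k=1}^n\E\left[|\Xi_{n,k}|^2;|\Xi_{n,k}|>\epsilon\right].
\]
For $N=1$, an inequality of Feller \cite{F} gives $\limsup_n\dH(\Sigma_n)\le C\Lin(\{\Xi_{n,k}\})$, see \cite{BLV13}. For general $N$, the authors of \cite{BLV} replaced probabilities by Fourier transforms. They introduced the index of convergence
\[
\lambda(\Sigma_n\to\Xi)=\sup_{t\in\R^N}\limsup_{n\to\infty}|\phi_{\Sigma_n}(t)-\phi_\Xi(t)|
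\]
and proved the following by Stein's method.

\begin{thm}[\cite{BLV}]\label{BLVthm}
Every infinitesimal $N$-STA satisfies $\lambda(\Sigma_n\to\Xi)\le2\Lin(\{\Xi_{n,k}\})$.
\end{thm}

This leaves open what a small positive value of $\lambda(\Sigma_n\to\Xi)$ says about probabilities. The usual Fourier smoothing inequalities for convex sets (see \cite{BR}, \cite{MN}) integrate the difference of the transforms, or its derivatives, over a large ball. Inserting a uniform bound into them costs the volume of that ball.

Bounds for $\dC$ in terms of moments are much better understood. Bentkus \cite{Be} and Rai\v c \cite{R} obtained third moment bounds with a factor $N^{1/4}$. Fang and Koike \cite{FK} and Cai, Yang and Zhang \cite{CYZ} obtained fourth moment bounds with the same factor. It has recently been removed, by Ling \cite{Li} for third moments and by Zhilova \cite{Zh} for both.

\begin{thm}[\cite{Li}, \cite{Zh}]\label{LZthm}
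Every $N$-STA satisfies
\[
\dC(\Sigma_n)\le C\min\bigg\{\sum_{k=1}^n\E\left[|\Xi_{n,k}|^3\right],\ \Big(\sum_{k=1}^n\E\left[|\Xi_{n,k}|^4\right]\Big)^{1/2}\bigg\}.
\]
\end{thm}

For i.i.d.\ summands, Theorem \ref{LZthm} and a truncation (that of Lemma \ref{reduction} below, performed at level $1$) give
\begin{equation}\label{soa}
\dC(\Sigma_n)\le CN\sqrt{\dF(\Sigma_n)+1/n}.
\end{equation}
This is the best answer that we can extract from the literature. Moment bounds cannot remove the square root, because they also apply to symmetric lattice sums, for which $\dF^1$ has order $1/n$ and $\dC$ has order $n^{-1/2}$.

We shall prove that the dependence on $\dF$ is in fact linear, and that the best coefficient has the order
\[
D_N=\frac{N^2}{\log^2(N+1)}.
\]
The key step (Proposition \ref{smoothing}) shows that, seen through a Gaussian window of width $\tau$, a convex set may be replaced by intersections of two slabs, at a total cost of order $\tau^2$ instead of $\tau$.

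We use two standard facts. Let $g_v$ be the density of $\sqrt v\,\Xi$. By Ball's theorem \cite{Ba}, every convex body $A$ satisfies
\begin{equation}\label{ball}
p_v(A):=\int_{\partial A}g_v\le4N^{1/4}v^{-1/2}.
\end{equation}
Consequently, for $v\ge1$, the $b$-neighbourhood of the boundary of a convex set has $g_v$-measure at most $8N^{1/4}b$ (see \cite[Proposition 1.1]{R}). Secondly, Pinsker's inequality gives
\begin{equation}\label{pinsker}
\|\mathcal N(m,\Gamma)-\gamma\|_{\mathrm{TV}}\le C\left(|m|+\|\Gamma-I\|_{\mathrm{HS}}\right).
\end{equation}
Finally, $\xi$ is a standard normal real random variable with distribution function $\Phi$, and $\|\cdot\|$ is the operator norm of a matrix or a multilinear form.

\section{Formulation of the main results}

We begin with the example that dictates the factor $D_N$.

\begin{pro}\label{example}
For all $N\ge1$ and $0<q\le1/2$ there is a symmetric infinitely divisible random $N$-vector $\Eta$ with covariance $I$ such that
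\[
\dC(\Eta)\ge cq,\qquad \dF(\Eta)+\dH(\Eta)\le Cq/D_N .
\]
Moreover, $|\phi_\Eta(t)|\le e^{-|t|^2/4}$, and each $\ip\theta\Eta$ has fourth cumulant at most $Cq/D_N$.
\end{pro}

\begin{proof}
Let $J$ be a symmetric, finitely supported random vector with $\cov(J)\le I$ and $\E[\ip\theta J^4]\le C/D_N$. Let $\Eta$ be the sum of a centred normal vector $Z$ with covariance $I-q\cov(J)$ and a Poisson$(q)$ number of copies of $J$, all independent. The fourth cumulants are $q\E[\ip\theta J^4]$, and $\phi_\Eta(t)=e^{-|t|^2/2+R(t)}$ with
\[
0\le R(t)=q\E\left[\cos\ip tJ-1+\tfrac12\ip tJ^2\right]\le\min\left\{|t|^2/4,\ Cq|t|^4/D_N\right\}.
\]
Thus
\begin{equation}\label{exR}
R(t)e^{-|t|^2/2}\le\phi_\Eta(t)-\phi_\Xi(t)\le R(t)e^{-|t|^2/4}.
\end{equation}
This bounds $\dF(\Eta)$ and, by one-dimensional Fourier inversion, $\dH(\Eta)$. It remains to choose $J$ so that $\dC(\Eta)\ge cq$.

Let $N$ be large. Evaluating a uniformly random polynomial of degree at most $3$ over a field with $2^j\in[N,2N]$ elements yields $N$ four-wise independent uniform signs on at most $(2N)^4$ sample points (cf.\ \cite{Jo}). Multiply this sign vector by an independent sign and by $h/\sqrt N$, where $h^2=64\log N$, and call the result $J$. Then $|J|=h$, $\cov(J)=h^2I/N$ and $\E[\ip\theta J^4]\le3h^4/N^2$. The polytope
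\[
A=\{x:\ip xz\le h^2/2\text{ for all $z$ in the support of }J\}
\]
has $\gamma(A^c)\le32N^4e^{-h^2/8}=32N^{-4}$, whereas $\PP[Z+J\notin A]\ge1/2$. Keeping only the events of no jump and one jump, and applying (\ref{pinsker}) to $Z$, we get
\[
\PP[\Eta\notin A]-\gamma(A^c)\ge\tfrac12qe^{-q}-32qN^{-4}-Cqh^2/\sqrt N\ge q/4
\]
for $N\ge N_0$, with $N_0$ universal.

For $N<N_0$ take $J=\pm e_1$. By (\ref{exR}) and Parseval's identity, $\E[e^{-\Eta_1^2/2}]-\E[e^{-\Xi_1^2/2}]\ge cq$. The superlevel sets of $e^{-x_1^2/2}$ are convex, so $\dC(\Eta)\ge cq$.
\end{proof}

Our main theorem says that nothing worse can happen. It is proved in Section 3.

\begin{thm}\label{Main}
Let $X_1,\dots,X_n$ be arbitrary i.i.d.\ random $N$-vectors, with sum $\Sigma_n$. Then
\begin{equation}\label{mainF}
\dC(\Sigma_n)\le C\,\frac{N^2}{\log^2(N+1)}\left(\dF(\Sigma_n)+\frac1n\right).
\end{equation}
Furthermore, if $\delta=D_N\left(\min\{\dH(\Sigma_n),\dF^1(\Sigma_n)\}+1/n\right)\le1/2$, then
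\begin{equation}\label{mainH}
\dC(\Sigma_n)\le C\left(\delta+N^{-1/5}\sqrt{\delta\log(1/\delta)}\right).
\end{equation}
\end{thm}

The first corollary determines what the index in Theorem \ref{BLVthm} says about probabilities. Its summands need not be identically distributed.

\begin{gev}[Quantitative L\'evy continuity theorem]\label{CorArray}
Every infinitely divisible random $N$-vector $\Eta$ satisfies $\dC(\Eta)\le CD_N\dF(\Eta)$. Every infinitesimal $N$-STA satisfies
\[
\limsup_{n\to\infty}\dC(\Sigma_n)\le CD_N\,\lambda(\Sigma_n\to\Xi).
\]
In both inequalities the factor $D_N$ is optimal up to a universal constant.
\end{gev}

\begin{proof}
For the first inequality, let $n\to\infty$ in (\ref{mainF}). For the second, use tightness to pass to a subsequence along which $\dC(\Sigma_n)$ tends to its upper limit and $\Sigma_n$ converges weakly to some $\Eta$. Then $\dF(\Eta)\le\lambda(\Sigma_n\to\Xi)$, and $\Eta$ is infinitely divisible by Khintchine's theorem \cite[Theorem 9.3]{S}. Let $\pi_n\to0$ be the Prokhorov distance between $\Sigma_n$ and $\Eta$. Inner and outer parallel sets of convex sets are convex, so (\ref{ball}) gives $\dC(\Sigma_n)\le\dC(\Eta)+CN^{1/4}\pi_n$, and the second inequality follows.

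Optimality follows from Proposition \ref{example}. Indeed, writing the vector constructed there as a sum of $n$ i.i.d.\ vectors, for each $n$, produces an infinitesimal $N$-STA.
\end{proof}

The second corollary is a CLT with rate $1/n$ and the exact dependence on the dimension.

\begin{gev}\label{CorRate}
Let $n\ge2$ and let $Y_1,\dots,Y_n$ be independent copies of a centred random $N$-vector $Y$ with covariance $I$. Suppose that $\E[\ip\theta Y^3]=0$ and $\E[\ip\theta Y^4]\le K$ for all $\theta$, and that $|\phi_Y(t)|\le n^{-1/n}$ for $|t|\ge K^{-1/2}$. Then
\[
\dC\left(\frac{Y_1+\dots+Y_n}{\sqrt n}\right)\le\frac{CKN^2}{n\log^2(N+1)}.
\]
For $K=4$ and all $n\ge\max\{100,D_N\}$, some such $Y$ attains this bound up to a universal factor.
\end{gev}

\begin{proof}
For $|s|\le K^{-1/2}$, Taylor's formula gives $|\phi_Y(s)|^2\le1-\frac23|s|^2$ and $|\phi_Y(s)-\phi_\Xi(s)|\le K|s|^4$. So the transform of the normalized sum differs from $\phi_\Xi(t)$ by at most $K|t|^4e^{-|t|^2/6}/n$ when $|t|^2\le n/K$, and by at most $1/n+e^{-n/(2K)}$ otherwise. Now apply (\ref{mainF}).

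For the last claim, take $q=c'D_N/n$ in Proposition \ref{example}, with $c'$ a small constant, and let $Y/\sqrt n$ be an $n$-th convolution root of $\Eta$. Then $\E[\ip\theta Y^4]\le3+Cc'\le4$, and $|\phi_Y(t)|\le e^{-1/16}\le n^{-1/n}$ for $|t|\ge1/2$.
\end{proof}

{\bf Remarks} (1) Inequality (\ref{mainH}) is a Cram\'er--Wold theorem in growing dimension. For i.i.d.\ sums with $n/D_N\to\infty$, if all one-dimensional projections are uniformly within $o(1/D_N)$ of the normal law in Kolmogorov distance, then $\dC(\Sigma_n)\to0$. By Proposition \ref{example}, $o$ cannot be replaced by $O$.

(2) If the condition on $\phi_Y$ is dropped from Corollary \ref{CorRate}, we still have $\dF^1\le CK/n$. By (\ref{mainH}), the CLT over convex sets then holds as soon as $KD_N/n\to0$. For $K=4$ this range is exact, and it is wider than the range $N^2/n\to0$ given by Theorem \ref{LZthm}.

(3) For summands with different laws we prove only the asymptotic statement of Corollary \ref{CorArray}. We do not claim that the coefficient of $1/n$ in (\ref{mainF}) is optimal, and we have made no effort to keep $C$ small.

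\section{Proof of Theorem \ref{Main}}

The proof has three parts: a smoothing inequality, a reduction to bounded summands, and an estimate for windowed Fourier transforms. Several ideas in it are borrowed. Conditioning on a noisy Gaussian observation underlies Eldan's stochastic localization \cite{El}. A midpoint argument for convex sets, related to the one in Proposition \ref{sandwich}, is used in \cite{Zh}. Lemma \ref{onedim} is a version of the reversed Berry--Esseen inequality of Hall and Barbour \cite{HB}. The contour shift in Proposition \ref{window} is the classical saddle point device, and the separation of the peaks of a characteristic function goes back to Esseen \cite{Es}.

Let $A$ be a convex body with smooth boundary. Write $\rho(y)$ for the distance from $y$ to $A$, and $A_s=\{\rho\le s\}$. Let $\nn$ be the outer unit normal on $\partial A$. For $y\notin A$ put
\[
\nn(y)=\nabla\rho(y),\qquad\ell_y(x)=\rho(y)+\ip{\nn(y)}{x-y}.
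\]
By convexity $\ell_y\le\rho$, and in particular $\ell_y\le0$ on $A$.

\begin{lem}\label{perimeter}
For $1/2\le v\le4$ and $j=0,1,2$,
\begin{equation}\label{bmom}
\int_{\partial A}|x|^jg_v\le CN^{1/4+j/2}.
\end{equation}
For $1\le v\le2$, the function $s\mapsto p_v(A_s)$ is $CN^{3/4}$-Lipschitz on $[0,\infty)$.
\end{lem}

\begin{proof}
Put $v'=v(1+1/N)$. Then $|x|^jg_v(x)\le CN^{j/2}g_{v'}(x)$, so (\ref{bmom}) follows from (\ref{ball}).

We have $p_v(A_s)=\int_{\partial A}J(x,s)g_v(x+s\nn)$, where $J(x,s)=\prod_i(1+sk_i(x))$ and the $k_i\ge0$ are the principal curvatures. By (\ref{bmom}) for $A_s$, whenever $1\le v\le4$,
\begin{equation}\label{pder}
\frac d{ds}p_v(A_s)=I_v(s)+O(N^{3/4}),\qquad I_v(s)=\int_{\partial A}\partial_sJ(x,s)\,g_v(x+s\nn).
\end{equation}
Now let $v\le2$. If $|e|\le N^{-1/2}$, then $|y+e|^2\le(1+1/N)|y|^2+2$, and so $g_v(y)\le Cg_{v'}(y+e)$. Since $\partial_sJ$ is nonnegative and nondecreasing in $s$, it follows that
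\[
0\le I_v(s)\le C\sqrt N\int_0^{N^{-1/2}}I_{v'}(s+u)\,du.
\]
By (\ref{pder}) and (\ref{ball}), the last integral is at most $CN^{1/4}$.
\end{proof}

\begin{lem}\label{level}
Let $0<\sigma\le1$ and $v=1+\sigma^2$, and let $Y$ have density $g_v$. For all $u\in\R$,
\[
\PP[Y\notin A,\ \ell_Y(Y/v)\le u]=p_v(A)\,u_++O\big(N^{3/4}(u^2+\sigma^2)\big).
\]
\end{lem}

\begin{proof}
By the coarea formula and Lemma \ref{perimeter}, $\PP[0<\rho(Y)\le u]=p_v(A)u_++O(N^{3/4}u^2)$. Since $|\ell_Y(Y/v)-\rho(Y)|\le\sigma^2|Y|$, the two events can differ only if $Y\notin A$ and $|\rho(Y)-u|\le\sigma^2|Y|$. By (\ref{bmom}) for $A_s$, with $j=0$ and $j=2$, this has probability at most
\[
C\int_0^\infty\min\left\{N^{1/4},\frac{\sigma^4N^{5/4}}{(s-u)^2}\right\}ds\le CN^{3/4}\sigma^2.\qedhere
\]
\end{proof}

We next enclose $1_{A^c}$ between averages of functions of at most two linear forms. Put $k(u)=1/\Phi(u)$ for $u>0$ and $k(u)=0$ otherwise. For $y\notin A$, let $P_y$ be the orthogonal projection onto $\nn(y)^\perp$, and put
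\[
k_y(x)=k(\ell_y(x)/\sigma),\quad K_y=\{x:[x,y]\cap A\ne\emptyset\},\quad B_y=\{\ell_y\le0\}\setminus K_y.
\]
The shadow $K_y=y+\bigcup_{s\ge1}s(A-y)$ is convex and lies in $\{\ell_y\le0\}$. For $y\in A$ put $k_y=0$, $B_y=\emptyset$ and $P_y=0$. Define
\[
h^-_{y,y'}(x)=2k_y(x)-k_y(x)k_{y'}(x),\qquad h^+_{y,y'}(x)=k_y(x)+4\cdot1_{B_y}\big(x+P_y(y'-x)\big).
\]
Under $\PP_x$, let $Y_0,Y_1,Y_2$ be independent with law $\mathcal N(x,\sigma^2I)$, and put $f^\pm(x)=\E_x[h^\pm_{Y_1,Y_2}(x)]$.

\begin{pro}\label{sandwich}
For $0<\sigma\le1$ we have $f^-\le1_{A^c}\le f^+$ and
\[
\int(f^+-f^-)\,d\gamma\le C\mathcal G,\qquad\text{where }\mathcal G=N^{3/4}\sigma^2(1+\sigma\sqrt N).
\]
\end{pro}

\begin{proof}
Put $\Psi(x)=\E_x[k_{Y_1}(x)]$ and $\Theta(x)=\PP_x[x+P_{Y_1}(Y_2-x)\in B_{Y_1}]$. Then $f^-=2\Psi-\Psi^2$ and $f^+=\Psi+4\Theta$. Since $\Psi=0$ on $A$, we have $f^-\le1_{A^c}$.

Let $x\notin A$. The event $\ell_x(Y_1)>0$ has probability $\Phi(\rho(x)/\sigma)\ge1/2$, and on it the segment $[x,Y_1]$ misses $A$. On this event either $x\in B_{Y_1}$ or $0<\ell_{Y_1}(x)\le\rho(x)$. In the second case $k_{Y_1}(x)\ge1/\Phi(\rho(x)/\sigma)$. Hence $\Psi(x)\ge1-2\PP_x[x\in B_{Y_1}]$. If $x\in B_y$, then for any $w$ both points $x\pm P_yw$ lie in $\{\ell_y\le0\}$, and by convexity at most one lies in $K_y$. By symmetry of $Y_2-x$, therefore, $\PP_x[x\in B_{Y_1}]\le2\Theta(x)$. This proves $1_{A^c}\le f^+$.

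Since $0\le\Psi\le2$,
\[
1_{A^c}-f^-=(1_{A^c}-\Psi)^2\le|1_{A^c}-\Psi|\le f^+-1_{A^c}+4\Theta.
\]
So it suffices to show that
\begin{equation}\label{twoest}
\E[\Psi(\Xi)]=\gamma(A^c)+O(\mathcal G),\qquad\E[\Theta(\Xi)]\le C\mathcal G.
\end{equation}
Take $x=\Xi$, and write $Y=Y_1$, $v=1+\sigma^2$ and $p=p_v(A)$. Then $Y$ has density $g_v$, and given $Y$ the law of $\Xi$ is $\mathcal N(Y/v,\sigma^2I/v)$.

By Lemma \ref{level},
\[
F(u):=\PP[Y\notin A,\ \ell_Y(\Xi)\le\sigma u]=p\sigma\E[(u+\xi)_+]+O\big(N^{3/4}\sigma^2(1+u^2)\big).
\]
By Fubini's theorem,
\[
\E[\Psi(\Xi)]-\PP[Y\notin A]=\int(k-1)\,dF=-2F(0)+\int_0^\infty F(u)\frac{\Phi'(u)}{\Phi(u)^2}\,du.
\]
The main term of $F$ has derivative $p\sigma\Phi$. It contributes nothing, because
\[
\int(k-1)\Phi\,du=-\int_{-\infty}^0\Phi\,du+\int_0^\infty(1-\Phi)\,du=0.
\]
Also $|\PP[Y\notin A]-\gamma(A^c)|\le C\sqrt N\sigma^2$ by (\ref{pinsker}). This gives the first half of (\ref{twoest}).

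Given $Y\notin A$, the vector $\Xi+P_Y(Y_2-\Xi)$ is normal with mean $Y/v$. Its variance is $\sigma^2/v$ along $\nn(Y)$ and $s^2=\sigma^2/v+\sigma^2$ in the orthogonal directions. Its conditional density is thus at most twice that of $Z=Y/v+s\Xi'$, where $\Xi'$ is an independent standard normal vector. Consequently
\begin{equation}\label{theta}
\tfrac12\E[\Theta(\Xi)]\le\PP[Y\notin A,\ \ell_Y(Z)\le0]-\PP[Y\notin A,\ [Y,Z]\cap A\ne\emptyset].
\end{equation}
By Lemma \ref{level}, the first probability is $ps/\sqrt{2\pi}+O(N^{3/4}\sigma^2)$.

For the second, put $D=Z-Y$. For fixed $D$, consider the map $(x,u)\mapsto x-uD$ on $\{x\in\partial A:\ip D\nn<0\}\times(0,1]$. It is injective, its Jacobian is $|\ip D\nn|$, and its values are points $y\notin A$ for which $[y,y+D]$ meets $A$. So the second probability is at least
\[
\int_0^1\int_{\partial A}\E\big[\ip D{\nn(x)}_-\,\big|\,Y+uD=x\big]\,g_{v_u}(x)\,dx\,du,
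\]
where $g_{v_u}$ is the density of $Y+uD$. Here $v_u\in[1/2,4]$ and $v_u=v+O(\sigma^2)$. The cross-covariance of $D$ and $Y+uD$ is $O(\sigma^2)I$, and $\cov(D)=(s^2+\sigma^4/v)I$. Hence the conditional law of $\ip D{\nn(x)}$ is normal with mean $O(\sigma^2|x|)$ and standard deviation $s+O(\sigma^3)$. The conditional expectation above is therefore $s/\sqrt{2\pi}+O(\sigma^3+\sigma^2|x|)$. Finally, $|\partial_vg_v|\le C(N+|x|^2)g_v$, so (\ref{bmom}) gives $p_{v_u}(A)=p+O(N^{5/4}\sigma^2)$. Using (\ref{bmom}) once more, the second probability in (\ref{theta}) is at least $ps/\sqrt{2\pi}-C\mathcal G$. This completes the proof of (\ref{twoest}).
\end{proof}

Call a set $\{x:\ip{\theta_1}x\in I_1,\ \ip{\theta_2}x\in I_2\}$, with arbitrary intervals $I_1,I_2$, a \emph{wedge}. Let $W$ be a random $N$-vector with law $\mu$, put $m=\mu-\gamma$, and let $0<\tau^2\le1/3$. We view $m$ through a Gaussian window at $y$ by putting
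\[
m_y(dx)=\frac{g_{\tau^2}(y-x)}{g_{1+\tau^2}(y)}\,m(dx),\qquad\widehat m_y(t)=\int e^{i\ip tx}m_y(dx).
\]
Thus $m_y=\mu_y-\gamma_y$, where $\mu_y$ is a finite positive measure and $\gamma_y$ is a normal law with covariance $\tau^2I/(1+\tau^2)$. Let $\Delta(y)$ be the supremum of $|m_y(B)|$ over all wedges $B$, and let $\Upsilon$ have density $g_{1+\tau^2}$.

\begin{pro}[Second order smoothing inequality]\label{smoothing}
For every $b>0$,
\begin{align*}
\dC(W)\le C\Big(&\E|m_\Upsilon(\R^N)|+\sup_\chi\E[\chi(\Upsilon)\Delta(\Upsilon)]\\
&+N^{3/4}\tau^2(1+\tau\sqrt N)+\PP[\sqrt3\,\tau|\Xi|>b]\Big),
\end{align*}
where $\chi$ runs through the Borel functions with $0\le\chi\le1$ and $\E[\chi(\Upsilon)]\le8N^{1/4}b$.
\end{pro}

\begin{proof}
By inner regularity it suffices to bound $|m(A)|=|m(A^c)|$ for compact convex $A$. Approximating from outside, we may assume that $A$ is a smooth convex body. Take $\sigma=\sqrt3\,\tau$, let $S$ be the $b$-neighbourhood of $\partial A$, and put
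\[
\alpha(x)=\PP_x[Y_0\in S],\qquad f_0(x)=\PP_x[Y_0\in A^c\setminus S].
\]
If $Y_0\notin S$ and $|Y_0-x|\le b$, then $x$ and $Y_0$ lie on the same side of $\partial A$. Hence $|(1-\alpha)1_{A^c}-f_0|\le\PP[\sigma|\Xi|>b]$. Since $\alpha f^-\le\alpha1_{A^c}\le\alpha f^+$, Proposition \ref{sandwich} gives
\[
|m(A^c)|\le\Big|\int f_0\,dm\Big|+\max_\pm\Big|\int\alpha f^\pm\,dm\Big|+C\mathcal G+2\PP[\sigma|\Xi|>b].
\]
Under $\PP_x$, the average $\bar Y$ of $Y_0,Y_1,Y_2$ has law $\mathcal N(x,\tau^2I)$. It is independent of the residuals $E_j=Y_j-\bar Y$, whose joint law does not depend on $x$. Taking $\Upsilon$ independent of the $E_j$, we obtain
\[
\int\alpha f^\pm\,dm=\E\Big[1_S(\Upsilon+E_0)\int h^\pm_{\Upsilon+E_1,\Upsilon+E_2}\,dm_\Upsilon\Big].
\]
In the same way $|\int f_0\,dm|\le\E|m_\Upsilon(\R^N)|$.

Now $k=\int_0^21_{\{k>s\}}ds$, and the sets $\{k>s\}$ are intervals. Moreover, for $y\notin A$, the point $x+P_y(y'-x)$ is an affine function of $\ip{\nn(y)}x$. So the indicator in $h^+_{y,y'}$ is a difference of two indicators of wedges. It follows that the inner integral is at most $10\Delta(\Upsilon)$ in modulus. Finally, $\chi(y)=\PP[y+E_0\in S]$ is admissible by (\ref{ball}), because $\Upsilon+E_0$ has density $g_{1+\sigma^2}$.
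\end{proof}

Wedges are two-dimensional objects, so Fourier inversion costs little for them.

\begin{lem}\label{esseen}
If $T\tau\ge2$ and $|\widehat m_y(t)|\le Q$ for $|t|\le2T$, then
\[
\Delta(y)\le C\left(Q\log^2(T\tau)+(T\tau)^{-1}\right).
\]
\end{lem}

\begin{proof}
For a bounded interval $I$, Selberg's functions (see \cite{V}) are continuous integrable functions $s^-\le1_I\le s^+$, with Fourier transforms supported in $[-T,T]$, such that $e=s^+-s^-$ has integral $4\pi/T$. Hence $\|\widehat e\|_1\le C$, $\|s^+\|_\infty\le C$ and $\|\widehat{s^+}\|_1\le C\log(2+T|I|)$.

Suppose first that $I_1,I_2$ have length at most $2T\tau^2$. Replacing $1_{I_1}\otimes1_{I_2}$ by $s_1^+\otimes s_2^+$ causes a pointwise error of at most $C(e_1\otimes1+1\otimes e_2)$. By Fourier inversion, $s_1^+(\ip{\theta_1}x)s_2^+(\ip{\theta_2}x)$ has $m_y$-integral $O(Q\log^2(T\tau))$. The function $e_j(\ip{\theta_j}x)$ has $\gamma_y$-integral at most $C/(T\tau)$, and hence $\mu_y$-integral at most $C/(T\tau)+CQ$. This proves the bound for such wedges.

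In general, let $B_0$ be the wedge with the same directions whose intervals have length $2T\tau^2$ and are centred at the means under $\gamma_y$. Then $\gamma_y(B_0^c)\le2(T\tau)^{-2}$ and $\mu_y(B_0^c)\le\gamma_y(B_0^c)+Q+|m_y(B_0)|$. So we may intersect the given wedge with $B_0$.
\end{proof}

We turn to the sum in Theorem \ref{Main}. From now on we fix
\[
\epsilon\ge\min\{\dH(\Sigma_n),\dF^1(\Sigma_n)\}+1/n,\qquad\delta=D_N\epsilon,
\]
and we assume that $\delta$ is below a sufficiently small universal constant. Note that $\epsilon\le\delta$. Let $\nu$ be $n$ times the law of $X_1$.

\begin{lem}\label{onedim}
For all $\theta$ and $|s|\le1$,
\[
E(s):=\int\big(e^{is\ip\theta x}-1\big)d\nu+\frac{s^2}2=O(\epsilon),\qquad\int\min\{1,\ip\theta x^4\}\,d\nu\le C\epsilon.
\]
\end{lem}

\begin{proof}
Put $E_0(s)=e^{s^2/2}(\phi_{\Sigma_n}-\phi_\Xi)(s\theta)$. We claim that $|E_0|\le C\sqrt\epsilon$ on $[-1,1]$, and that $|\int hE_0|\le C_h\epsilon$ for each $h\in C_c^\infty(-1,1)$. Both claims are clear if $\dF^1(\Sigma_n)\le\epsilon$. If $\dH(\Sigma_n)\le\epsilon$, the first follows by integrating by parts on $[-\epsilon^{-1/2},\epsilon^{-1/2}]$, outside which both projected laws have mass $O(\epsilon)$. The second then holds because $\int hE_0$ is the integral of a fixed Schwartz function against the difference of these laws.

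Taking continuous logarithms on $[-1,1]$, we get $n\log\phi_{X_1}(s\theta)=-s^2/2+E_0(s)+O(\epsilon)$. Since $1/n\le\epsilon$, this yields $E=E_0+O(\epsilon)$. Thus $|\int hE|\le C_h\epsilon$ as well. Now
\[
\re\big(E(2s)-4E(s)\big)=2\int\big(1-\cos(s\ip\theta x)\big)^2d\nu.
\]
A fixed nonzero $h\ge0$ in $C_c^\infty(0,1/2)$ satisfies $\int h(s)(1-\cos su)^2ds\ge c\min\{1,u^4\}$. Integrating the last display against it proves the second assertion. By Taylor's formula, $E$ is then within $C\epsilon$ of a cubic polynomial on $[-1,1]$. Testing against four fixed functions $h$ dual to $1,s,s^2,s^3$ shows that its coefficients are $O(\epsilon)$.
\end{proof}

Put
\[
l=\log(N+1),\qquad L^2=\max\{1,10^{-6}\log N\},\qquad\kappa=C_0L^4\epsilon,
\]
where $C_0$ is a large universal constant. Thus
\begin{equation}\label{kd}
\kappa\asymp\delta\,l^4/N^2.
\end{equation}

\begin{lem}\label{reduction}
There is a centred random vector $V$ with $n\cov(V)=I$, $|V|\le2L$ and
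\begin{equation}\label{Vmom}
n\E[\ip\theta V^4]\le\kappa,\qquad\big|n\E[\ip\theta V^3]\big|\le\sqrt N\kappa,
\end{equation}
such that the sum $W$ of $n$ independent copies of $V$ satisfies $\dC(\Sigma_n)\le\dC(W)+C\delta$. If $\dF(\Sigma_n)\le\epsilon$, then moreover
\begin{equation}\label{high}
\frac n2\left(1-|\phi_V(u)|^2\right)\ge\log(1/\kappa)\qquad\text{for }|u|\ge\kappa^{-1/2}.
\end{equation}
\end{lem}

\begin{proof}
By the Paley--Zygmund inequality, the average of $\min\{1,\ip\theta x^4\}$ over $\theta$ is at least $c\min\{1,|x|^4/N^2\}$. So Lemma \ref{onedim} gives
\begin{equation}\label{tail}
\nu(|x|>L)\le CN^2\epsilon/L^4\le C\delta.
\end{equation}
Put $X'=X_11_{\{|X_1|\le L\}}$. By the same lemma, $n\E[\ip\theta{X'}^4]\le CL^4\epsilon$. For $j=1,2,3$, H\"older's inequality gives
\[
\int_{|x|>L,\ |\ip\theta x|\le1}|\ip\theta x|^j\,d\nu\le C\epsilon^{j/4}(N^2\epsilon)^{1-j/4}=CN^{2-j/2}\epsilon.
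\]
In $E(s)$, discard the set $\{|x|>L,\ |\ip\theta x|>1\}$, which has mass $O(\epsilon)$, and expand the exponential to third order elsewhere. We obtain a cubic polynomial which is $O(L^4\epsilon)$ on $[-1,1]$, and therefore has coefficients $O(L^4\epsilon)$. Hence
\[
\big|n\E[\ip\theta{X'}^j]-1_{\{j=2\}}\big|\le CN^{2-j/2}L^4\epsilon,\qquad j=1,2,3.
\]
It follows that $m_0=n\E[X']$ and $\Gamma=n\cov(X')$ satisfy
\[
|m_0|+\|\Gamma-I\|_{\mathrm{HS}}\le CN^{3/2}L^4\epsilon\le C\delta.
\]
Let $V=\Gamma^{-1/2}(X'-m_0/n)$. Then $|V|\le2L$. Centring changes $n\E[\ip\theta{X'}^3]$ by $O(1/n)$, so (\ref{Vmom}) holds if $C_0$ is large. The bound on $\dC(\Sigma_n)$ follows from (\ref{tail}), (\ref{pinsker}) and the affine invariance of the class of convex sets.

Suppose that $\dF(\Sigma_n)\le\epsilon$ and $|u|\ge\kappa^{-1/2}$, and put $t=\Gamma^{-1/2}u$. Then $\phi_\Xi(t)\le e^{-1/(8\kappa)}\le\kappa^2\le\epsilon$. So $|\phi_{X_1}(t)|^n\le e^{-b}$, where $b=\log(1/(2\epsilon))\le\log n$. Therefore $\frac n2(1-|\phi_{X_1}(t)|^2)\ge b-b^2/n\ge b-1$. Replacing $X_1$ by $X'$ costs at most $2\nu(|x|>L)\le1$, and (\ref{high}) follows if $C_0\ge e^3$.
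\end{proof}

It remains to estimate $\widehat m_y$ for this $W$. Put
\[
\omega=\log(1/\kappa),\quad\Lambda=10\sqrt{N\omega},\quad r=\kappa^{-1/2},\quad\beta=N^{3/2}\kappa,\quad\bk=2\kappa^{99/100}.
\]
By (\ref{kd}), $\kappa$ is as small as we wish and $N^2\kappa\le l^4$. This forces $l\le\omega$ and $N\le\omega^2\kappa^{-1/2}$. Consequently
\begin{equation}\label{small}
\bk\Lambda^3\le\kappa^{1/5},\qquad\text{and}\qquad\bk\Lambda^4\le\kappa^{1/12}\ \text{ if }\kappa\le N^{-9/4}.
\end{equation}
Note also that $1/n\le\kappa$, that $n\E[|V|^4]\le N^2\kappa$, and that $\PP[|\Xi|>\Lambda]\le2^{N/2}e^{-\Lambda^2/4}\le\kappa^2$. We extend $\ip\cdot\cdot$ bilinearly to $\mathbb C^N$ and write $M(z)=\E[e^{\ip zV}]$.

\begin{lem}\label{good}
Let $1\le v\le2$ and let $U$ have density $g_{1/v}$. There are a Borel set $\mathcal A\subset\{|a|\le\Lambda\}$ and a function $G\ge0$, with $\PP[U\notin\mathcal A]\le C\beta$ and $\E[G(U)^2]\le C\beta^2$, such that the following hold for $a\in\mathcal A$.
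\begin{enumerate}
\item[(i)] $n\E[\ip\theta V^4e^{s\ip aV}]\le\bk$ for all $\theta$ and $0\le s\le1$.
\item[(ii)] If $z=a+iu$ with $|u|\le\Lambda$, then $|M(z)-1|\le C\kappa\Lambda^2\le1/2$, and $R(z)=n\log M(z)-\frac12\ip zz$ satisfies $\|\nabla^jR(z)\|\le C\bk\Lambda^{4-j}$ for $j=0,1,2$.
\item[(iii)] $\E\big[|e^{R(a+iU)}-1|^2;|U|\le\Lambda\big]\le CG(a)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
With $T_j=n\E[V^{\otimes j}]$, put
\[
R_0(z)=n(M(z)-1)-\tfrac12\ip zz=\sum_{j\ge3}\frac{T_j(z,\dots,z)}{j!}.
\]
Define $H(z)=2|R_0(z)|+\kappa|\ip zz|^2$ and $G(a)=\E[H(a+iU)^4]^{1/4}$.

By (\ref{Vmom}) and polarization, $\|T_3\|\le C\sqrt N\kappa$, so $\|T_3\|_{\mathrm{HS}}\le N\|T_3\|\le C\beta$. For $j\ge4$, with $V'$ an independent copy of $V$,
\[
\|T_j\|_{\mathrm{HS}}^2=n^2\E[\ip V{V'}^j]\le(2L)^{2j-8}\kappa\,n\E[|V|^4]\le(2L)^{2j}N^2\kappa^2.
\]
Let $Z=U'+iU$, with $U'$ an independent copy of $U$. Then $\E|T_j(Z,\dots,Z)|^2=j!(2/v)^j\|T_j\|_{\mathrm{HS}}^2$. By Gaussian hypercontractivity \cite[Chapter 5]{Ja}, for $p\ge2$ the $L^p$ norm of a polynomial of degree $j$ is at most $C(p-1)^{j/2}$ times its $L^2$ norm. Hence
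\[
\|R_0(Z)\|_4\le C\beta+CN\kappa\sum_j\frac{(2\sqrt6L)^j}{\sqrt{j!}}\le C\beta+CN\kappa e^{24L^2}\le C\beta.
\]
Similarly $\|\ip ZZ\|_8^2\le CN$. Thus $\E[G(U)^4]\le C\beta^4$.

Let $\mathcal A$ be the set of all $a$ such that
\[
|a|\le\Lambda,\qquad G(a)\le\tfrac12,\qquad n\E\big[|V|^4e^{\ip aV};e^{\ip aV}>\kappa^{-1/100}\big]\le\kappa.
\]
The last expression is at most $\kappa^4n\E[|V|^4e^{401\ip aV}]$. When $a$ has density $g_{1/v}$, its mean is at most $\kappa^5N^2\exp(2\cdot401^2L^2)\le C\kappa^5N^3$. Markov's inequality therefore gives $\PP[U\notin\mathcal A]\le\kappa^2+C\beta^4+C\kappa^4N^3\le C\beta$.

Fix $a\in\mathcal A$. Splitting according to whether $e^{\ip aV}>\kappa^{-1/100}$ gives (i).

By (i) and H\"older's inequality, $\|\nabla^4R_0\|\le C\bk$ on the segment $[0,z]$. The derivatives of $R_0$ at $0$ vanish up to order two, and $\|T_3\|\le C\bk\Lambda$. Hence $\|\nabla^jR_0(z)\|\le C\bk\Lambda^{4-j}$ for $j\le2$. By (\ref{small}), $w=M-1$ then satisfies $\|\nabla^jw(z)\|\le C\Lambda^{2-j}/n$. Since $R=R_0+n(\log(1+w)-w)$, we obtain (ii), and also $|R|\le|R_0|+n|w|^2\le H$ at $z$.

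By (ii) and (\ref{small}), $u\mapsto\re R(a+iu)$ is $1$-Lipschitz on $|u|\le\Lambda$. Extend it to a $1$-Lipschitz function $h$ on $\R^N$. Then $\PP[h(U)>1]\le G(a)^4+\kappa^2<1/2$. Gaussian concentration about the median gives $\E[e^{4h(U)_+}]\le C$. Since $|e^R-1|\le He^{h_+}$ on the ball, (iii) follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{pro}\label{window}
Consider either of the following situations.
\begin{enumerate}
\item[(I)] $\tau=2\Lambda/r$ and $T=r/4$.
\item[(II)] $\kappa\le N^{-9/4}$, (\ref{high}) holds, $\tau=20\sqrt N/r$, and $T>0$ is arbitrary.
\end{enumerate}
Put $v=1+\tau^2$. If $y=va$ with $a\in\mathcal A$, then
\[
|\widehat m_y(t)|\le C\,(G(a)+\kappa)\qquad\text{for }|t|\le2T.
\]
\end{pro}

\begin{proof}
In both situations $2\kappa\le\tau^2\le1/3$. We have
\[
g_{\tau^2}(y-x)=(2\pi)^{-N}\int_{\R^N}\exp\left(\ip{a+is}{x-y}+\tfrac12\tau^2\ip{a+is}{a+is}\right)ds.
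\]
Insert this in the definition of $\widehat m_y(t)$, put $u=s+t$ and $z=a+iu$, and take moduli. This gives
\begin{equation}\label{saddle}
|\widehat m_y(t)|\le\Big(\frac v{2\pi}\Big)^{N/2}\int e^{-\tau^2|u-t|^2/2}\,e^{-|a|^2/2}\,\big|M(z)^n-e^{\ip zz/2}\big|\,du.
\end{equation}
The function $(v/2\pi)^{N/2}e^{-\tau^2|u-t|^2/2-|u|^2/2}$ is the product of $g_{1/v}(u)$ and $e^{\tau^2\ip ut-\tau^2|t|^2/2}$. The latter factor has norm at most $1$ in $L^2(g_{1/v})$. By the Cauchy--Schwarz inequality and Lemma \ref{good}(iii), the ball $|u|\le\Lambda$ contributes at most $CG(a)$ to (\ref{saddle}). For the same reason, the term $e^{\ip zz/2}$ contributes at most $\kappa$ outside this ball.

To treat $M(z)^n$ outside the ball, let $V_a,V_a'$ be independent, with the law of $V$ reweighted by $e^{\ip aV}/M(a)$. Let $\nu_a$ be $n/2$ times the law of $V_a-V_a'$, and put
\[
\psi_a(u)=\frac n2\left(1-|\phi_{V_a}(u)|^2\right)=\int(1-\cos\ip ux)\,d\nu_a.
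\]
Then $e^{-|a|^2/2}|M(z)|^n\le e^{R(a)-\psi_a(u)}$. So we must prove that
\begin{equation}\label{outer}
\Pi\,(2\pi)^{-N/2}\int_{|u|\ge\Lambda}e^{-\tau^2|u-t|^2/2-\psi_a(u)}\,du\le C\kappa,\qquad\Pi=v^{N/2}e^{R(a)}.
\end{equation}
By Lemma \ref{good}(ii), $\log\Pi\le N\tau^2+C\bk\Lambda^4$. By (\ref{small}), this is always at most $\Lambda^2/100$, and it is at most $1$ in situation (II).

We first compare $\psi_a$ with $\psi_0$. We have $M(a)^2\le e^{1/\omega}$ and $n\PP[|\ip aV|>1/\omega]\le\kappa\Lambda^4\omega^4$. Discarding this event for both copies of $V$, we get
\begin{equation}\label{compare}
\psi_a\ge e^{-3/\omega}\psi_0-2\kappa\Lambda^4\omega^4.
\end{equation}
The subtracted term is again at most $\Lambda^2/100$, and at most $1$ in situation (II). By (\ref{Vmom}), $\psi_0(u)\ge|u|^2/2-\kappa|u|^4/6\ge|u|^2/3$ for $|u|\le r$. Hence
\begin{equation}\label{gap}
\psi_a(u)>|u|^2/4\qquad\text{for }\Lambda\le|u|\le r.
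\end{equation}
In particular, the closed set $\mathcal P=\{|u|\ge\Lambda:\psi_a(u)\le\Lambda^2/4\}$ lies in $\{|u|>r\}$.

Off $\mathcal P$, the integrand in (\ref{outer}) is at most $e^{-\Lambda^2/4}e^{-\tau^2|u-t|^2/4}$. In situation (I) the same bound holds on $\mathcal P$, because there $|u-t|\ge r/2$. This bound contributes at most
\[
\Pi e^{-\Lambda^2/4}(\sqrt2/\tau)^N\le e^{\Lambda^2/100-\Lambda^2/4+\Lambda^2/200}\le\kappa.
\]
Only the integral over $\mathcal P$ in situation (II) remains.

The function $\sqrt{\psi_a}$ is even and subadditive, since $\sqrt{2\psi_a(u)}$ is the $L^2(\nu_a)$ norm of $e^{i\ip ux}-1$. So $u,u'\in\mathcal P$ implies $\psi_a(u-u')\le\Lambda^2$. By (\ref{gap}), either $|u-u'|<2\Lambda$ or $|u-u'|>r$. As $r>4\Lambda$, the set $\mathcal P$ splits into compact clusters of diameter at most $2\Lambda$, at mutual distance more than $r$.

Let $u_0$ minimize $\psi_a$ on one cluster, and put $K=\psi_a(u_0)$. Then $u_0$ is a local minimum of $\psi_a$ on $\R^N$, so $\nabla\psi_a(u_0)=0$. This gives the identity
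\[
\psi_a(u_0+s)=K+\psi_a(s)-\re\int\big(e^{i\ip{u_0}x}-1\big)\big(e^{i\ip sx}-1-i\ip sx\big)\,d\nu_a.
\]
Since $M(a)\ge1$, Lemma \ref{good}(i) gives $\int\ip\theta x^4d\nu_a\le8\bk$. By the Cauchy--Schwarz inequality, the last integral is at most $2\sqrt{K\bk}\,|s|^2$ in modulus. The second moment matrix of $\nu_a$ is $n\cov(V_a)=I+\nabla^2R(a)$. By Lemma \ref{good}(ii), for $|s|\le2\Lambda$ we therefore have
\[
\psi_a(u_0+s)\ge K+\tfrac12(1-\zeta)|s|^2,\qquad\zeta=C\bk\Lambda^2+4\sqrt{K\bk}\le\tfrac12.
\]
Thus $(2\pi)^{-N/2}\int e^{-\psi_a}$ over the cluster is at most $e^{-K+N\zeta}$. By (\ref{small}),
\[
N\zeta\le C\bk\Lambda^4+K/\omega+4\omega N^2\bk\le1+K/\omega.
\]
By (\ref{high}) and (\ref{compare}), $K\ge\omega-4$. Hence $e^{-K+N\zeta}\le C\kappa$.

At most one cluster is at distance less than $r/2$ from $t$. By a volume comparison, at most $(j+2)^N$ clusters are at distance less than $(j+1)r/2$. Since $\tau^2r^2=400N$, the contribution of $\mathcal P$ to (\ref{outer}) is at most
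\[
C\kappa\Big(1+\sum_{j\ge1}(j+2)^Ne^{-50Nj^2}\Big)\le C\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
For (\ref{mainF}) take $\epsilon=\dF(\Sigma_n)+1/n$, and for (\ref{mainH}) take $\epsilon=\min\{\dH(\Sigma_n),\dF^1(\Sigma_n)\}+1/n$. Both inequalities are trivial unless $\delta=D_N\epsilon$ is as small as we have assumed. By Lemma \ref{reduction} it suffices to bound $\dC(W)$.

Consider either situation of Proposition \ref{window}, with $T\tau\ge2$. The vector $\Upsilon/v$ has density $g_{1/v}$, so the event $\Omega=\{\Upsilon/v\in\mathcal A\}$ has $\PP[\Omega^c]\le C\beta$. Taking $t=0$ gives $\E[|m_\Upsilon(\R^N)|;\Omega]\le C\beta$. For every $y$,
\[
|m_y(\R^N)|\le\Delta(y)\le m_y(\R^N)+2,
\]
and $\E[m_\Upsilon(\R^N)]=0$. Therefore $\E[\Delta(\Upsilon);\Omega^c]\le C\beta$.

Apply Proposition \ref{smoothing} with $b=\sqrt3\,\tau\Lambda$. On $\Omega$ use Proposition \ref{window}, Lemma \ref{esseen} and the Cauchy--Schwarz inequality. With $\eta=\min\{1,N^{1/4}\tau\Lambda\}$, the result is
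\begin{equation}\label{final}
\dC(W)\le C\Big(\beta+\beta\sqrt\eta\,\log^2(T\tau)+\frac\eta{T\tau}+N^{3/4}\tau^2(1+\tau\sqrt N)\Big).
\end{equation}

In situation (I) we have $T\tau=\Lambda/2\le1/\kappa$ and $N^{1/4}\tau=20\sqrt{\beta\omega}$. Also $\beta\omega^3\le1$ by (\ref{small}). So (\ref{final}) is at most $C\sqrt{\beta\omega}\,(1+N^2\kappa\omega)$. By (\ref{kd}) we have $\omega\le Cl\log(1/\delta)$, and hence
\begin{equation}\label{caseI}
\dC(W)\le Cl^8N^{-1/4}\sqrt{\delta\log(1/\delta)}\le CN^{-1/5}\sqrt{\delta\log(1/\delta)}.
\end{equation}
This proves (\ref{mainH}).

We turn to (\ref{mainF}). If $\kappa>N^{-9/4}$, then $\delta\ge cN^{-1/3}$ by (\ref{kd}), and the right side of (\ref{caseI}) is at most $C\delta$.

If $\kappa\le N^{-9/4}$, situation (II) is available by Lemma \ref{reduction}. Taking $T\tau=1/\kappa$ in (\ref{final}) gives
\[
\dC(W)\le C\big(\beta+\beta\omega^2\sqrt\eta+N^{7/4}\kappa\big),\qquad\eta=\min\big\{1,200N^{5/4}\sqrt{\kappa\omega}\big\}.
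\]
When $\kappa\ge N^{-5}$ we have $\omega\le5l$, and otherwise $\eta\le200\kappa^{1/4}\sqrt\omega$. In both cases $\omega^2\sqrt\eta\le Cl^2$. By (\ref{kd}), therefore, $\dC(W)\le CN^{7/4}\kappa\le C\delta$. This proves (\ref{mainF}).
\end{proof}

\end{document}
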